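# Log-Linear Conditional Models with Arbitrary or Unobserved Responses

Claude

*Autonomous unpublished manuscript*

Let $\mathbf X$ range over $[0,1]^M$, $\mathbf Y$ over $[0,1]^N$ and $Z$ over an arbitrary measurable space, and set $D=M+N$. Suppose that, apart from a normalizing function of $\mathbf x$, the conditional density of $(\mathbf Y,Z)$ given $\mathbf X$ is a product of factors that each involve $z$ and at most $d$ other variables. The density is taken relative to Lebesgue measure times an unknown probability measure. Its dependence on $z$ and the distribution of $\mathbf X$ are unrestricted. The function to be estimated is obtained by integrating out $z$ against a bounded weight.

If the density is $p$-smooth in $(\mathbf x,\mathbf y)$ uniformly in $z$, then the optimal $L_2$ rate of convergence is
$$n^{-(2p+D-d)/(4p+4D-2d)}\ \text{ for } p>d/2,\qquad n^{-p/(2p+d)}\ \text{ for } p<d/2 .$$
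The first rate is faster than $n^{-1/4}$ for every $D$. If the density is also bounded away from zero, then the optimal rate is $n^{-p/(2p+d)}$ for every $p$. The optimal exponent is also found when the factors are bounded, their Hölder norms have $q>1$ moments, and the normalizing function is bounded below. It equals $p/(2p+d)$ exactly when $q\ge 1+(D-d)(1/d-1/(2p))_+$.

*AMS subject classifications.* Primary 62G07; secondary 62G08, 62G20.

*Key words and phrases.* Log-linear model, latent variable, conditional distribution function, polynomial splines, dimensionality reduction, optimal rate of convergence.

## 1. Introduction.

Let $X_1,\dots,X_M$ be predictors ranging over $[0,1]$, and let $Z$ be a response whose conditional density satisfies
$$\log f(z\mid \mathbf x)=\varphi_0(\mathbf x)+\varphi_1(z\mid x_1)+\cdots+\varphi_M(z\mid x_M). \tag{1}$$
Suppose that $Z$ ranges over $[0,1]$, that the joint log-density is bounded, and that the components have $p>1$ derivatives in both arguments. Stone (1991a) showed that $\log f$ can then be estimated at the rate $n^{-p/(2p+2)}$, whatever the value of $M$. His motivation was a problem of Fienberg (1975), that of analyzing observational data in which continuous and categorical responses occur together.

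Smoothness in the response is an awkward requirement for such data. The response may have atoms at unknown locations, or more categories than there are observations. It may also have coordinates that were never recorded, and integrating these out destroys the form (1). If nothing is assumed about the dependence on $z$, then $f$ cannot be estimated at any uniform rate. Conditional probabilities and means remain meaningful, but they are functions of all $M$ predictors and are in general not additive on any scale. We ask how much protection against the curse of dimensionality the log-linear form gives by itself.

In the context of (1), suppose that $f(z\mid\cdot)$ has $p>1/2$ derivatives, bounded uniformly in $z$. We will show that the optimal rate for a conditional probability is
$$n^{-(2p+M-1)/(4p+4M-2)}. \tag{2}$$
Thus the dimension matters, but the exponent always exceeds $1/4$. Linear smoothers get no benefit from (1): they cannot improve on $n^{-p/(2p+M)}$. If $f$ is also bounded away from zero, the optimal rate becomes $n^{-p/(2p+1)}$, as though there were a single predictor. Positivity of the density, which is usually imposed for technical convenience, therefore changes the exponent. For $p=2$ and $M=10$, the exponent is at most $1/7$ for linear smoothers, $13/46$ in (2), and $2/5$ under positivity.

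The results below cover overlapping interactions of any order. They also cover conditional densities of observed responses when other responses are unobserved.

## 2. Statement of Results.

Let $M,N\ge0$, $D=M+N$ and $1\le d\le D$. Let $\mathbf X$ have any distribution $P_{\mathbf X}$ on $[0,1]^M$. For every $\mathbf x$, let $(\mathbf Y,Z)$ have conditional density $f(\mathbf y,z\mid\mathbf x)$ relative to $d\mathbf y\,\nu(dz)$ on $[0,1]^N\times\mathcal Z$. Here $f$ is jointly measurable, and $\nu$ is a probability measure on an arbitrary measurable space $\mathcal Z$. Unless the contrary is stated, $\nu$ is unknown. Write $\mathbf t=(\mathbf x,\mathbf y)$ and $f_z(\mathbf t)=f(\mathbf y,z\mid\mathbf x)$.

Given a measurable function $u:\mathcal Z\to[0,1]$, set $U=u(Z)$ and
$$\theta(\mathbf t)=\int u(z)f_z(\mathbf t)\,\nu(dz).$$
If $N=0$, then $\theta(\mathbf x)=E(U\mid\mathbf X=\mathbf x)$. If $u=1$, then $\theta$ is the conditional density of $\mathbf Y$ given $\mathbf X$, and $Z$ need not be observed. Set $\|h\|^2=\iint h^2\,d\mathbf y\,dP_{\mathbf X}$. Integration over $\mathbf y$ is omitted when $N=0$.

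Let $p=m+\beta$, where $m\ge0$ is an integer and $0<\beta\le1$. For a function $g$ on $[0,1]^D$, set
$$\|g\|_p=\max_{[\alpha]\le m}\|\partial^\alpha g\|_\infty+\max_{[\alpha]=m}[\partial^\alpha g]_\beta ,$$
where $[\alpha]$ is the order of the multi-index $\alpha$ and $[\,\cdot\,]_\beta$ is the Hölder seminorm. Let $\mathcal S$ be the collection of $d$-element subsets of $\{1,\dots,D\}$. A *product of order $d$* is a function of the form $\prod_{s\in\mathcal S}g_s(\mathbf t_s)$, where $\mathbf t_s=(t_l)_{l\in s}$. Fix $B\ge2$.

**CONDITION 1.** $f_z(\mathbf t)=\prod_{s\in\mathcal S}g_s(\mathbf t_s,z)/W(\mathbf x)$, where $g_s\ge0$ and $W>0$.

**CONDITION 2.** $\|f_z\|_p\le B$ for $z\in\mathcal Z$.

These conditions allow $f$ to vanish, and they impose no bounds or smoothness on the factors or on $W$.

Consider a random sample $(\mathbf X_i,\mathbf Y_i,U_i)$, $1\le i\le n$. Each estimate $\hat\theta$ in Theorems 1, 2 and 4 minimizes
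$$\sum_i\Big[\int h^2(\mathbf X_i,\mathbf y)\,d\mathbf y-2U_ih(\mathbf X_i,\mathbf Y_i)\Big] \tag{3}$$
over a compact convex set of piecewise polynomials. This set depends only on $n,D,d,p,B$ and, where relevant, the number $q$ below. The letters $C$ and $c$ denote positive constants that depend only on $D,d,p,B,q$. For $q\ge1$, set
$$\gamma(q)=\min\Big\{\frac p{2p+d},\ \frac{2pq+D-d}{4pq+4D-2d}\Big\},\qquad q^*=1+(D-d)\Big(\frac1d-\frac1{2p}\Big)_+ .$$
Then $\gamma(q)=p/(2p+d)$ if and only if $q\ge q^*$.

**THEOREM 1.** *Under Conditions 1 and 2,*
$$E\|\hat\theta-\theta\|^2\le Cn^{-2\gamma(1)}\qquad\text{if }p\ne d/2.$$
*If $p=d/2$, the bound holds with an additional factor $\log(2n)$.*

The next condition measures how rough the factors can be for exceptional values of $z$. Let $q>1$.

**CONDITION 3.** Condition 1 holds with jointly measurable factors such that $g_s\le B$ and $\int\|g_s(\cdot,z)\|_p^q\,\nu(dz)\le B^q$ for $s\in\mathcal S$, and with $W\ge1/B$.

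**THEOREM 2.** *Under Condition 3 with $q\ne q^*$,*
$$E\|\hat\theta-\theta\|^2\le Cn^{-2\gamma(q)} .$$

Condition 3 weakens as $q$ decreases. Hence, when $q=q^*>1$, every exponent less than $\gamma(q^*)$ is attained.

The exponents in these theorems cannot be improved, even if $Z$ is real valued and observed and $\nu$ is known.

**THEOREM 3.** *Let $\mathbf X$ be uniformly distributed and let $\nu$ be Lebesgue measure on $[0,1)$. Let $u$ be the indicator of $[0,1/2)$ if $N=0$, and let $u=1$ if $N\ge1$. For every estimate $\hat\theta$ based on $(\mathbf X_i,\mathbf Y_i,Z_i)$, $1\le i\le n$, the supremum of $E\|\hat\theta-\theta\|^2$ is at least*

*(a) $cn^{-2p/(2p+d)}$ over the densities $f\ge1/B$ that satisfy Conditions 1 and 2;*

*(b) $cn^{-2\gamma(1)}$ over the densities that satisfy Conditions 1 and 2;*

*(c) $cn^{-2\gamma(q)}$ over the densities that satisfy Condition 3.*

*If $N=0$ and $\hat\theta(\mathbf x)=w_0(\mathbf x)+\sum_iw_i(\mathbf x)U_i$, with weights that depend on the sample only through $\mathbf X_1,\dots,\mathbf X_n$, then the supremum in (b) is at least $cn^{-2p/(2p+D)}$.*

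The densities used in the proof are strictly positive. They have one factor involving $d$ of the variables $t_l$ and otherwise only main effects. Thus the lower bounds apply to every hierarchical model of order $d$ that involves all $D$ variables.

**THEOREM 4.** *Under Conditions 1 and 2 with $f\ge1/B$,*
$$E\|\hat\theta-\theta\|^2\le Cn^{-2p/(2p+d)}$$
*for every $p>0$. Moreover, $\hat\theta$ can be taken to be the solution of a semidefinite program whose size, for fixed $D,d,p,B$, is polynomial in $n$.*

The same rates hold for the whole conditional distribution function.

**THEOREM 5.** *Let $N=0$, let $Z$ be real valued, and set $F(z\mid\mathbf x)=P(Z\le z\mid \mathbf X=\mathbf x)$. Suppose that Conditions 1 and 2 hold and that either*

*(i) $\nu$ is known, $p\neq d/2$ and $\gamma=\gamma(1)$; or*

*(ii) $f\ge1/B$ and $\gamma=p/(2p+d)$.*

*Then there is a randomized estimate $\hat F$ based on $(\mathbf X_i,Z_i)$, $1\le i\le n$, such that*
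$$E\int\sup_z|\hat F(z\mid\mathbf x)-F(z\mid\mathbf x)|^2\,P_{\mathbf X}(d\mathbf x)\le Cn^{-2\gamma}.$$

The log-spline theory of Stone (1991a, 1994) and Huang (2001) requires smoothness in every continuous variable and counts all such variables in the dimension. Stone (1991b) treats conditional distribution functions with one predictor. Maier et al. (2025) treat mixed discrete and continuous responses by basis expansions in the response. The rates of Bilodeau, Foster and Roy (2023) are expressed through the entropy of the class of conditional densities, which is infinite here. Unlike the log-spline theory, our results assume that the model holds and do not concern its individual components. No efficient algorithm is claimed for Theorems 1 and 2.

The case $M=0$, $d=1$ is the nonparametric latent class model. Vandermeulen and Ledent (2021) obtained the $L_1$ rate $n^{-1/3}$, up to logarithms, for a fixed number of classes with Lipschitz marginals. Vandermeulen (2023) allowed countably many classes. If the weights beyond the $k$th have sum $O(k^{-a})$ and the Lipschitz constants are $O(k^b)$, his rate is $n^{-a/(3a+b+1)}$ up to logarithms. For uniformly bounded marginals, Theorem 2 gives $n^{-1/3}$ as soon as $a/b>(D+1)/2$. Chhor, Klopp and Tsybakov (2024) impose smoothness on a bivariate mixture instead of on its components, and their rate depends on the number of classes.

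Several ideas in the proofs are borrowed. That convex hulls lead to exponents near $1/4$ in high dimensions is familiar from Barron (1994). The decomposition in Section 4 is of hyperbolic cross type [see Dũng, Temlyakov and Ullrich (2018) and, for regression, Lin (2000)]. Lemma 1 uses the offset symmetrization of Liang, Rakhlin and Sridharan (2015), and Lemma 4 follows the local proof of Wiener's inversion lemma. Section 5 hides information in the digits of a continuous variable, as in Shah and Peters (2020), and treats linear estimates in the manner of Donoho, Liu and MacGibbon (1990). Section 6 uses the max-norm as in Srebro and Shraibman (2005).

## 3. Proof of Theorem 1.

We begin with tools that will be used throughout. Let $\mathcal K$ be a bounded subset of a finite-dimensional space of bounded measurable functions on $[0,1]^D$. Its *width* is
$$\omega(\mathcal K)=\sup_\lambda E\sup_{h\in\mathcal K}G_\lambda(h).$$
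Here $\lambda$ ranges over probability measures, and $G_\lambda$ is the centered Gaussian process with covariance $\int hh'\,d\lambda$. Width is positively homogeneous and subadditive under sums of sets, and it is unchanged on passing to the closed convex hull.

If the members of $\mathcal K$ are bounded by $A$ and $V\ge1$, then
$$\omega(\mathcal K)\le CA\sqrt V \tag{4}$$
in each of two cases. The first is that $\#\mathcal K\le e^V$. The second is that the subgraphs of the members of $\mathcal K$ have Vapnik–Chervonenkis dimension at most $V$ [see Corollary 2.2.8 and Theorem 2.6.7 of van der Vaart and Wellner (1996)].

**LEMMA 1.** *Suppose that $\theta\le b$. Let $\mathcal L$ be a finite-dimensional space of bounded functions, and let $\mathcal H$ be a compact subset of $\mathcal L+\mathcal K$ whose members are bounded by $b$. If $\hat\theta$ minimizes (3) over $\mathcal H$, then, for $h_0\in\mathcal H$,*
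$$E\|\hat\theta-\theta\|^2\le3\|h_0-\theta\|^2+C\Big[\frac{b(1+b)}n\dim\mathcal L+\sqrt{\frac{b(1+b)}n}\;\omega(\mathcal K)\Big].$$

**PROOF.** Let $\ell_h(O)$ be the summand in (3) corresponding to an observation $O=(\mathbf X,\mathbf Y,U)$. Let $P$ and $P_n$ denote expectation and sample average. Then $P\ell_h=\|h-\theta\|^2-\|\theta\|^2$. Set
$$|h|_O^2=b\int h^2(\mathbf X,\mathbf y)\,d\mathbf y+Uh^2(\mathbf X,\mathbf Y),\qquad Q_h=\frac{|h-h_0|_O^2}{16b},\qquad \zeta_h=\ell_h-\ell_{h_0}-Q_h .$$
Since $\theta\le b$, we have $2PQ_h\le\|h-h_0\|^2/4$. For $h,h'\in\mathcal H$, Schwarz's inequality gives $|\ell_h-\ell_{h'}|\le2\sqrt{1+b}\,|h-h'|_O$. Also $|h-h_0|_O\le2b\sqrt{1+b}$. Hence
$$|\zeta_h-\zeta_{h'}|\le3\sqrt{1+b}\,|h-h'|_O .$$

Set $\Gamma=\sup_{h\in\mathcal H}[(P-P_n)\zeta_h-(P+P_n)Q_h]$. The bracket equals $(P-P_n)(\ell_h-\ell_{h_0})-2PQ_h$, and $P_n\ell_{\hat\theta}\le P_n\ell_{h_0}$. Therefore
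$$\|\hat\theta-\theta\|^2-\|h_0-\theta\|^2\le\Gamma+\tfrac14\|\hat\theta-h_0\|^2,$$
so $\|\hat\theta-\theta\|^2\le3\|h_0-\theta\|^2+2\Gamma$.

Symmetrize with an independent sample and random signs. Then use Jensen's inequality to replace the signs by independent standard normal variables $\xi_i$. This gives
$$E\Gamma\le2E\sup_h\Big[\sqrt{\pi/2}\;n^{-1}\sum_i\xi_i\zeta_h(O_i)-P_nQ_h\Big].$$
Condition on the sample, and define the measure $\lambda$ by $\int h^2d\lambda=P_n|h|_O^2$. Its mass is $b+P_nU$. The Sudakov–Fernique inequality holds for processes with equal means [Theorem 2.2.3 of Adler and Taylor (2007)]. It bounds the conditional expectation of the supremum by
$$E\sup_h\Big[\kappa\,G_\lambda(h-h_0)-\frac1{16b}\int(h-h_0)^2d\lambda\Big],\qquad\kappa^2=\frac{9\pi(1+b)}{2n}.$$

Split $h-h_0$ into its projection onto $\mathcal L$ in $L_2(\lambda)$ and the remainder. Maximizing a quadratic shows that the projection contributes at most $4b\kappa^2\dim\mathcal L$. The remainder depends only on the component of $h$ in $\mathcal K$. Since projections do not increase distances, it contributes at most $\kappa\sqrt{b+P_nU}\,\omega(\mathcal K)$. The result follows because $EU\le b$. □

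Let $\rho$ be a bounded positive function on $[1,\infty)$. Call a class of pairs $(\theta,\delta)$ *approximable at rate $\rho$* if $\theta\le C\delta$ throughout the class and the following holds. For each real $n\ge1$ there are a space $\mathcal L$ and a compact convex set $\mathcal K$, common to the class, such that
$$\frac{\dim\mathcal L}n+\frac{\omega(\mathcal K)}{\sqrt n}\le C\rho(n),\qquad\min_{h\in\mathcal L+\delta\mathcal K}\|\theta-h\|_\infty^2\le C\delta^2\rho(n). \tag{5}$$

Suppose this holds and $\delta$ is known, with $1/n\le\delta\le C$. Take the sets $\mathcal L$ and $\mathcal K$ that correspond to $n\delta$ in place of $n$. Let $b$ be a sufficiently large multiple of $\delta$, and let $\mathcal H=\{h\in\mathcal L+\delta\mathcal K:\|h\|_\infty\le b\}$. Lemma 1 then yields
$$E\|\hat\theta-\theta\|^2\le C\delta^2\rho(n\delta). \tag{6}$$
Small values of $\delta$ are needed only in Section 7.

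Next we define the splines. Set $r=m\,\#\mathcal S+1$. Let $\Gamma_k$ consist of the $r$ equally spaced interior nodes of each dyadic interval of length $2^{-k}$. On each dyadic cube of side $2^{-k}$, let $T_kg$ be the polynomial of degree at most $m$ in each variable that interpolates $g$ on the product of the first $m+1$ nodes of each side. Set $T_{-1}=0$ and $\Delta_k=T_k-T_{k-1}$. If $g$ depends only on $\mathbf t_s$, so does $T_kg$. By scaling and Taylor's theorem,
$$\|T_kg\|_\infty\le C\|g\|_\infty,\qquad\|g-T_kg\|_\infty+\|\Delta_kg\|_\infty\le C2^{-pk}\|g\|_p. \tag{7}$$

For the rest of this section, assume Conditions 1 and 2. The main obstacle is the unrestricted function $W$ of $M$ variables, which the next lemma eliminates. Given an integer $n_0$, let $\mathcal A_j$, $j\ge0$, be the set of functions
$$a=\frac w{\sigma_0}\prod_{i=1}^j\Big(1-\frac{\sigma_i}{\sigma_0}\Big)\quad\text{with }\|a\|_p\le1, \tag{8}$$
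where $w$ is a product of order $d$, each $\sigma_i$ is a sum of $n_0$ such products, and $\sigma_0>0$. Note that $0\in\mathcal A_j$.

**LEMMA 2.** *There is an $n_0\le C$ such that, if $\delta\ge\int u\,d\nu$, then $\Delta_k\theta\in\delta\mathcal K_k$ for $k\ge0$, where*
$$\mathcal K_k=C\sum_{j\ge0}(j+1)^{m+1}2^{-j}\,\overline{\operatorname{conv}}\,(\Delta_k\mathcal A_j).$$

**PROOF.** Draw $n_0$ independent points $(\mathbf y,z)$ from $d\mathbf y\,\nu(dz)$, and let $S(\mathbf x)$ be the average of $f(\mathbf y,z\mid\mathbf x)$ over these points. Then $ES(\mathbf x)=1$, $\operatorname{var}S(\mathbf x)\le B^2/n_0$ and $\|S\|_p\le B$. Using a grid of mesh $\eta$, we see that
$$E\|S-1\|_\infty\le C\big(\eta^{\min(p,1)}+\eta^{-M}n_0^{-1/2}\big).$$
Choose $\eta$ and then $n_0$ to make this at most $1/8$. Fix a realization $S_0$ with $\|S_0-1\|_\infty\le1/8$.

Let $S_1,S_2,\dots$ be independent copies of $S$, and set $b_i=1-S_i/S_0$. Then
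$$\|b_i\|_p\le C,\qquad E\|b_i\|_\infty\le\tfrac12,\qquad Eb_i=1-1/S_0.$$
Since $\sum_j(1-1/S_0)^j=S_0$,
$$\theta=\sum_{j\ge0}\int u(z)\,E(a_{jz})\,\nu(dz),\qquad a_{jz}=\frac{f_z}{S_0}\prod_{i=1}^jb_i. \tag{9}$$
The function $W$ cancels from $f_z/S_0$ and from $S_i/S_0$. Hence $a_{jz}\in\|a_{jz}\|_p\,\mathcal A_j$.

Leibniz's rule bounds $\|a_{jz}\|_p$ by a sum of at most $C(j+1)^{m+1}$ products. In each product at most $m+1$ factors are differentiated or differenced, and the others enter through their supremum norms. By independence, $E\|a_{jz}\|_p\le C(j+1)^{m+1}2^{-j}$. The lemma follows on applying $\Delta_k$ to (9). □

**LEMMA 3.** $\omega(\mathcal K_k)\le C2^{(d/2-p)k}$ *for $k\ge1$.*

**PROOF.** Let $a\in\mathcal A_j$. For each $\mathbf t$, the number $\Delta_ka(\mathbf t)$ is a fixed linear combination of at most $2(m+1)^D$ values of $a$ on the grid $(\Gamma_k\cup\Gamma_{k-1})^D$. Regard the values on this grid of all the $d$-variate factors in (8) as real parameters. There are $v\le C(j+1)2^{dk}$ of them. After clearing the positive denominators, an inequality $\Delta_ka(\mathbf t)>\tau$ says that a polynomial of degree at most $C(j+1)$ in these parameters is positive.

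By a theorem of Warren (1968), in the form given by Goldberg and Jerrum (1995), $v'\ge v$ polynomials of degree at most $e_0$ in $v$ variables have at most $(8e\,e_0v'/v)^v$ sign patterns. Thus, if $v'\ge v$ points $(\mathbf t,\tau)$ are shattered, then $2^{v'}\le(C(j+1)v'/v)^v$. The Vapnik–Chervonenkis dimension is therefore at most $Cv\log(j+2)$.

By (4) and (7), $\omega(\Delta_k\mathcal A_j)\le C(j+1)2^{(d/2-p)k}$. Now sum over $j$. □

Let $\delta\ge\int u\,d\nu$, so that $\|\theta\|_p\le B\delta$. For $0\le L\le L'$, write
$$\theta=T_L\theta+\sum_{L<k\le L'}\Delta_k\theta+(\theta-T_{L'}\theta).$$
Let $\mathcal L$ be the range of $T_L$, whose dimension is at most $C2^{DL}$, and let $\mathcal K=\sum_{L<k\le L'}\mathcal K_k$. The last term in the display is bounded by $C\delta2^{-pL'}$.

If $p>d/2$, then $\omega(\mathcal K)\le C2^{(d/2-p)L}$. Choose $2^L\asymp n^{1/(2p+2D-d)}$, and take $L'$ so large that $2^{-2pL'}\le1/n$. Then (5) holds with $\rho(n)=n^{-(2p+D-d)/(2p+2D-d)}$.

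If $p\le d/2$, choose $L=0$ and $2^{L'}\asymp n^{1/(2p+d)}$. Then (5) holds with $\rho(n)=n^{-2p/(2p+d)}$ when $p<d/2$, and with $\rho(n)=n^{-1/2}\log(2n)$ when $p=d/2$.

Theorem 1 follows from (6) with $\delta=1$.

## 4. Proof of Theorem 2.

Assume Condition 3. Set $R(z)=\max\{1,\max_s\|g_s(\cdot,z)\|_p/B\}$, and let $\delta\ge\int uR^q\,d\nu$. Then $\theta\le C\delta$, and $\delta=1+\#\mathcal S$ is always admissible. We will verify (5) with $\rho(n)=n^{-2\gamma(q)}$.

An *atom of roughness* $R\ge1$ is a product of order $d$ whose factors, of either sign, satisfy $|g_s|\le1$ and $\|g_s\|_p\le R$. A *mixture* is an integral $\int a\,d\lambda$ of atoms. Its *mass* is $\int d\lambda$ and its *energy* is $\int R^q\,d\lambda$.

If $|g|\le1$ and $\|g\|_p\le R$, the Landau–Kolmogorov interpolation inequalities give
$$\|\partial^\alpha g\|_\infty\le CR^{[\alpha]/p},\qquad[\partial^\alpha g]_\beta\le CR^{([\alpha]+\beta)/p},\qquad[\alpha]\le m.$$
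By Leibniz's rule, a product of $j$ atoms of roughnesses $R_1,\dots,R_j$ is therefore an atom of roughness
$$Cj^{m+1}\max_iR_i. \tag{10}$$

Given a dyadic cube $I$, let $g^I$ be the composition of $g$ with the dilation and translation that map $[0,1]^D$ onto the closure of $I$.

**LEMMA 4.** *There is an integer $k_0\le C$ such that, for each dyadic cube $I$ of side $2^{-k_0}$, the function $\theta^I$ is a mixture with energy at most $C\delta$.*

**PROOF.** We have $\theta=F/W$, where $F=\int u\prod_sg_s\,d\nu$ is a mixture with energy at most $C\delta$. Since $f$ integrates to one, $W=\iint\prod_sg_s\,d\mathbf y\,d\nu$ is a mixture $\int a\,d\lambda$ with energy at most $C$. Observe that
$$\|g^I\|_p\le\|g\|_p,\qquad\|g^I-g^I(\mathbf 0)\|_p\le C2^{-k_0\min(p,1)}\|g\|_p.$$
Set
$$G=1-\frac{W^I}{W^I(\mathbf 0)}=-\frac1{W^I(\mathbf 0)}\int[a^I-a^I(\mathbf 0)]\,d\lambda ,$$
and recall that $W^I(\mathbf 0)\ge1/B$.

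For atoms with $R>R_0$, regard $a^I$ and the constant $a^I(\mathbf 0)$ as two atoms. Their contribution to the mass of $G$ is at most $CR_0^{-q}$. For atoms with $R\le R_0$, replace the factors by their values at $\mathbf 0$ one at a time. This writes $a^I-a^I(\mathbf 0)$ as a sum of $\#\mathcal S$ terms, each equal to $CR_02^{-k_0\min(p,1)}$ times an atom of roughness $R$. Choosing $R_0$ and then $k_0$, we obtain a representation of $G$ with mass at most $1/2$ and energy at most $C$.

It follows that $\theta^I=W^I(\mathbf 0)^{-1}\sum_{j\ge0}F^IG^j$. Represent $F^IG^j$ by means of the product measure. By (10) and the inequality $\max_iR_i^q\le\sum_iR_i^q$, its energy is at most $C\delta(j+1)^{(m+1)q+1}2^{-j}$. These numbers have sum at most $C\delta$. □

Let $\mathbf k=(k_1,\dots,k_D)$ have nonnegative integer entries, with sum $|\mathbf k|$. Let $\mathcal G_{\mathbf k}$ be the space of functions that are polynomials of degree less than $r$ in each variable on each dyadic box with sides $2^{-k_1},\dots,2^{-k_D}$. Its dimension is $r^D2^{|\mathbf k|}$. A member of $\mathcal G_{\mathbf k}$ is determined by its values on the grid $\prod_l\Gamma_{k_l}$, and it is bounded by $C$ times their largest modulus.

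Let $\mathcal C_{\mathbf k}$ be the convex hull of those members whose grid values have the form $\prod_s\varepsilon_s(\mathbf t_s)$ with $\varepsilon_s=\pm1$. Choosing the signs independently at random shows that $\mathcal C_{\mathbf k}$ contains every member of $\mathcal G_{\mathbf k}$ that is a product of order $d$ with factors bounded by one.

For $i\ge1$, set $n_i=\#\{l:k_l\ge i\}$. For $1\le j\le D$, set $e_j=\#\{i:n_i=j\}$ and $\psi_j=p\min(\lceil j/d\rceil,q)$. Then $|\mathbf k|=\sum_jje_j$. Define
$$A_{\mathbf k}=2^{-\sum_j\psi_je_j},\qquad V_{\mathbf k}=2^{\sum_j\min(j,d)e_j}.$$
Since $A_{\mathbf k}\le2^{-p\max_lk_l}$, the numbers $A_{\mathbf k}$ are summable. Since $\log_2V_{\mathbf k}$ is the sum of the $d$ largest entries of $\mathbf k$, there are at most $\exp(CV_{\mathbf k})$ choices of signs. Hence $\omega(\mathcal C_{\mathbf k})\le C\sqrt{V_{\mathbf k}}$ by (4).

**LEMMA 5.** *A mixture with energy at most $\delta$ can be written as $\sum_{\mathbf k}h_{\mathbf k}$ with $h_{\mathbf k}\in C\delta A_{\mathbf k}\mathcal C_{\mathbf k}$.*

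**PROOF.** Let $a=\prod_sg_s$ be an atom of roughness $R$. By (7), $a=\sum_{\mathbf j}\prod_s\Delta_{j_s}g_s$, the series converging absolutely and uniformly. Let $a_{\mathbf k}$ be the sum of the terms for which $\max_{s\ni l}j_s=k_l$ for every $l$.

Set $\kappa_s=\min_{l\in s}k_l$, so that $j_s\le\kappa_s$ in these terms. Grouping them according to $\mathcal T=\{s:j_s=\kappa_s\}$, we get
$$a_{\mathbf k}=\sum_{\mathcal T}\ \prod_{s\in\mathcal T}\Delta_{\kappa_s}g_s\prod_{s\notin\mathcal T}T_{\kappa_s-1}g_s .$$
The sum is over those $\mathcal T\subset\mathcal S$ such that each $l$ belongs to some $s\in\mathcal T$ with $\kappa_s=k_l$. Each summand lies in $\mathcal G_{\mathbf k}$ and is a product of order $d$. By (7), the supremum norms of its factors have product at most $C\prod_{s\in\mathcal T}\min(1,R2^{-p\kappa_s})$.

Set $c_i=\#\{s\in\mathcal T:\kappa_s\ge i\}$. The sets counted by $c_i$ cover $\{l:k_l\ge i\}$, so $c_i\ge\lceil n_i/d\rceil$. Let $i_0\ge0$ be the least integer with $R\le2^{pi_0}$. Then
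$$\prod_{s\in\mathcal T}\min(1,R2^{-p\kappa_s})\le2^{-p\sum_{i>i_0}c_i}\le2^{pqi_0}\,2^{-p\sum_{i\ge1}\min(c_i,q)}\le CR^qA_{\mathbf k}.$$
Thus $a_{\mathbf k}\in CR^qA_{\mathbf k}\mathcal C_{\mathbf k}$. Now integrate over the atoms. □

Set $\mu_j=[\psi_j+(j-d)_+/2]/j$ and $\mu=\min_j\mu_j$. We claim that the minimum is attained at a unique index $j^*$ and that $\gamma(q)=\mu/(2\mu+1)$.

For $j\le d$, we have $\mu_j=p/j$. For $j>d$ with $\lceil j/d\rceil\le q$, we have $\mu_j>p/d$. For the remaining $j$,
$$\mu_j=\tfrac12+(pq-d/2)/j .$$
If $p\le d/2$, this exceeds $p/d$ because $q>1$. If $p>d/2$, it is strictly decreasing in $j$, and its value at $j=D$ is greater or less than $p/d$ according as $q>q^*$ or $q<q^*$. In the latter case $q<D/d$, so $D$ is indeed one of the remaining indices. Hence $j^*=d$ if $q>q^*$ and $j^*=D$ if $q<q^*$, which proves the claim. Note also that $\mu>1/2$ if and only if $p>d/2$.

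**LEMMA 6.** *Let $n\ge1$ and $\rho=n^{-2\gamma(q)}$. The indices $\mathbf k$ can be divided into finite sets $\mathcal I_1,\mathcal I_2$ and a set $\mathcal I_3$ such that*
$$\sum_{\mathcal I_1}2^{|\mathbf k|}\le Cn\rho,\qquad\sum_{\mathcal I_2}A_{\mathbf k}\sqrt{V_{\mathbf k}}\le C\sqrt n\,\rho,\qquad\sum_{\mathcal I_3}A_{\mathbf k}\le C\sqrt\rho .$$

**PROOF.** Set $v=\sum_{j\ne j^*}e_j$, and define $\xi$ by $2^{|\mathbf k|}=2^\xi n\rho$. Since $A_{\mathbf k}\sqrt{V_{\mathbf k}}=2^{\sum_j(1/2-\mu_j)je_j}$, the uniqueness of $j^*$ gives
$$A_{\mathbf k}\sqrt{V_{\mathbf k}}\le2^{(1/2-\mu)\xi-cv}\sqrt n\,\rho. \tag{11}$$
At most $D!$ indices $\mathbf k$ have given values of $e_1,\dots,e_D$. In each sum we first fix $e_j$ for $j\ne j^*$, so that $\xi$ runs through an arithmetic progression with step $j^*$. It then suffices to obtain a bound that decays geometrically in $v$.

Let $\eta>0$ be a small constant and set $\mathcal I_1=\{\xi\le-\eta v\}$. The corresponding inner sum is at most $C2^{-\eta v}n\rho$.

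Suppose $\mu>1/2$, and put all other indices in $\mathcal I_2$. By (11), the inner sum is at most $C2^{(\mu-1/2)\eta v-cv}\sqrt n\rho$, which suffices for small $\eta$.

Suppose $\mu\le1/2$, so that $j^*=d$ and $\mu=p/d$. Define $\xi'$ by $A_{\mathbf k}=2^{-\mu\xi'}\sqrt\rho$. Then $\xi'-\xi$ does not depend on $e_d$, and $|\xi'-\xi|\le Cv$. Put an index outside $\mathcal I_1$ in $\mathcal I_3$ if $\xi'>\eta v$, and in $\mathcal I_2$ otherwise. The inner sum for $\mathcal I_3$ is at most $C2^{-\mu\eta v}\sqrt\rho$.

The inner sum for $\mathcal I_2$ has at most $C(1+v)$ terms. Since $q>1$, we have $\min(j,d)<\psi_j/\mu$ for $j\ne d$, so $V_{\mathbf k}\le2^{-2cv}A_{\mathbf k}^{-1/\mu}$. Each term is therefore at most
$$2^{(1/2-\mu)\xi'-cv}\sqrt n\,\rho\le2^{\eta v/2-cv}\sqrt n\,\rho,$$
which again suffices for small $\eta$.

In either case, the summability of $A_{\mathbf k}$ allows us to move all but finitely many members of $\mathcal I_2$ to $\mathcal I_3$. □

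Take the space $\sum_{\mathcal I_1}\mathcal G_{\mathbf k}$ and the set $C\sum_{\mathcal I_2}A_{\mathbf k}\mathcal C_{\mathbf k}$. Transfer them to each of the $2^{k_0D}$ cubes in Lemma 4, extend by zero, and add over the cubes to obtain $\mathcal L$ and $\mathcal K$. By Lemmas 4–6, (5) holds with $\rho(n)=n^{-2\gamma(q)}$. Theorem 2 follows from (6).

## 5. Proof of Theorem 3.

We first let $Z$ be a label of which only $U$ is observed.

Let $\phi\ne0$ be an infinitely differentiable function with support in $(0,1)$ such that $|\phi|\le1$ and $\int\phi=0$. Set $\phi_{K,i}(t)=\phi(Kt-i+1)$. Let $K$ be a power of two, let $K'\in\{1,K\}$, and let $H$ be a Hadamard matrix of order $K'$. Take signs $\sigma_{\mathbf{ij}}$ indexed by $\mathbf i\in\{1,\dots,K\}^d$ and $\mathbf j=(j_l)_{l>d}\in\{1,\dots,K'\}^{D-d}$. Set
$$a_{\mathbf j}(\mathbf t)=\sum_{\mathbf i}\sigma_{\mathbf{ij}}\prod_{l\le d}\phi_{K,i_l}(t_l),\qquad b_j=\sum_iH_{ji}\phi_{K',i}.$$

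Under $\nu$, the label has the following independent parts: a uniform index $\mathbf j$; uniform signs $\varepsilon_l$ for $l>d$; a sign $\varepsilon_0$; and a mark, "active," that is present with probability $\pi\le1/2$. If $N=0$, then $\varepsilon_0$ is uniform and $U=(1+\varepsilon_0)/2$. If $N\ge1$, then $\varepsilon_0=1$. For active labels, set
$$f_z(\mathbf t)=\eta\Big(1+\kappa_1\varepsilon_0\,a_{\mathbf j}(\mathbf t)\prod_{l>d}\varepsilon_l\Big)\prod_{l>d}\big(1+\kappa\varepsilon_lb_{j_l}(t_l)\big). \tag{12}$$
For the other labels, set $f_z=(1-\pi\eta)/(1-\pi)$.

Averaging over everything except $\varepsilon_0$ gives $1+\varepsilon_0\Phi$, where
$$\Phi=\tau K'^{-(D-d)}\sum_{\mathbf j}a_{\mathbf j}\prod_{l>d}b_{j_l}(t_l),\qquad\tau=\pi\eta\kappa_1\kappa^{D-d}.$$
The integral of $\Phi$ over $t_D$ is zero. Thus $f$ is a conditional density that satisfies Condition 1 with $W=1$. Moreover, $\theta=(1+\Phi)/2$ if $N=0$, and $\theta=1+\Phi$ if $N\ge1$.

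Let $\kappa$ be a small constant, and consider three choices.

| | $K'$ | $\pi$ | $\eta$ | $\kappa_1$ |
|---|---|---|---|---|
| (I) | $1$ | $1/2$ | $1$ | $\kappa K^{-p}$ |
| (II) | $K$ | $1/2$ | $K^{-p}$ | $\kappa$ |
| (III) | $K$ | $K^{-pq}/2$ | $1$ | $\kappa$ |

In (I), each factor differs from one by at most $C\kappa$ in the norm $\|\cdot\|_p$. Hence Conditions 1–3 hold and $f\ge1/2$. In (II), active labels have $\|f_z\|_p\le K^{-p}(1+C\kappa K^p)\le2$ and the others have $f_z=2-\eta$, so Condition 2 holds. In (III), the factors are at most two and their norms have $L_q(\nu)$ norm at most $1+C\kappa K^p\pi^{1/q}\le2$, so Condition 3 holds.

The function $\Phi$ is a signed sum of $K^dK'^{D-d}$ orthogonal functions, each having squared norm of order
$$\Delta^2=\tau^2K'^{-2(D-d)}K^{-d}.$$
Since $|\Phi|\le1/2$, two distributions of $(\mathbf X,\mathbf Y,U)$ that differ in one sign have Kullback–Leibler divergence at most $C\Delta^2$. Choose $K$ so that $n\Delta^2\asymp1$. By Assouad's lemma [Section 2.7.2 of Tsybakov (2009)], the risk of any estimate, averaged over the signs, is at least $cK^dK'^{D-d}/n$.

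In (I), $K\asymp n^{1/(2p+d)}$ and the bound is $cn^{-2p/(2p+d)}$. In (III), $K\asymp n^{1/(2pq+2D-d)}$ and the bound is $cn^{-(2pq+D-d)/(2pq+2D-d)}$. In (II), the same holds with $q=1$. This gives (a)–(c) for estimates based on $(\mathbf X_i,\mathbf Y_i,U_i)$, randomized or not.

Next we arrange that observing $Z$ does not help. Represent the label, apart from $\varepsilon_0$, as $\Lambda(v)$ with $v$ uniform on $[0,1)$. Fix an integer $J$ and numbers $\xi_1,\dots,\xi_J\in[0,1)$. Take as the new response $(\varepsilon_0,i,v)$, with $i$ uniform on $\{1,\dots,J\}$ under $\nu$. Give it the function $f_z$ belonging to $\varepsilon_0$ and $\Lambda(v+\xi_i \bmod 1)$. The conditions, the function $\theta$ and the distribution of $(\mathbf X,\mathbf Y,U)$ are unchanged.

Set $V=(i-1+v)/J$. Encode the response as $Z=V$ if $N\ge1$, and as $Z=(1-U+V)/2$ if $N=0$. Then $\nu$ and $u$ are as in the theorem.

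Now let the $\xi_i$ be independent and uniform. Except on an event of probability at most $n^2/J$, the $n$ observed values of $i$ are distinct. When they are distinct, the observed values of $v$ are uniform and independent of one another and of the other observed quantities. Thus, within $n^2/J$ in total variation, $V_1,\dots,V_n$ are independent uniform noise. Since estimates can be truncated to $[0,2]$, letting $J\to\infty$ proves (a)–(c).

Finally, let $N=0$ and consider a linear estimate. Use (II), but hold $\mathbf j$ fixed and replace $a_{\mathbf j}$ in (12) by $\pm\prod_{l\le d}b_{j_l}(t_l)$. Conditions 1 and 2 still hold, and $\Phi=\pm\tau\prod_{l\le D}b_{j_l}(t_l)$ with $\tau\asymp K^{-p}$. Choose the sign and $j_1,\dots,j_D$ independently and uniformly. Then $\Phi$ has mean zero and
$$E\,\Phi(\mathbf t)\Phi(\mathbf t')=\tau^2\prod_l\sum_i\phi_{K,i}(t_l)\phi_{K,i}(t_l').$$
The function $\tau\sum_{\mathbf i}\sigma_{\mathbf i}\prod_{l\le D}\phi_{K,i_l}(t_l)$, with $K^D$ independent uniform signs, has the same mean and covariance. The risk of a linear estimate is a quadratic functional of $\theta$, so its averages under these two priors coincide. For $K\asymp n^{1/(2p+D)}$, Assouad's lemma bounds the second average below by $cn^{-2p/(2p+D)}$. The proof of Theorem 3 is complete.

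## 6. Proof of Theorem 4.

Fix $z_0\in\mathcal Z$, and set $h_z(\mathbf t)=\log[f(\mathbf y,z\mid\mathbf x)/f(\mathbf 0,z_0\mid\mathbf x)]$. Then $\|h_z\|_p\le C$. By Condition 1, $h_z$ is a sum of functions of at most $d$ variables. By inclusion and exclusion,
$$h_z(\mathbf t)=\sum_{\#s\le d}\ \sum_{s'\subset s}(-1)^{\#(s\setminus s')}h_z(\mathbf t_{s'},\mathbf 0),$$
where the coordinates outside $s'$ are set to zero. Group the terms according to members of $\mathcal S$, exponentiate, and take $W=1/f(\mathbf 0,z_0\mid\mathbf x)$.

After $B$ is enlarged, Condition 3 holds for every $q$, with $R(z)=1$. By Section 4, the pairs $(\theta,\delta)$ with $\delta\ge\int u\,d\nu$ are approximable at rate $n^{-2p/(2p+d)}$. This proves the first assertion.

For the second assertion we change the approximating sets. By Lemma 4 with $q>\#\mathcal S$, each $\theta^I$ is an integral, with mass at most $C$, of products $\prod_sg_s$ with $\|g_s\|_p\le1$. Expand such a product as $\sum_{\mathbf j}\prod_s\Delta_{j_s}g_s$. Given $\mathbf j$, let $j_{s_0}$ be a largest entry and let $v$ be the sum of the other entries.

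Let $B_a$ run through the Lagrange basis associated with $T_{j_{s_0}}$ in the variables $\mathbf t_{s_0}$. Let $B'_b$ run through the products of the corresponding basis functions for $s\neq s_0$. These families have at most $C2^{dj_{s_0}}$ and $C2^{dv}$ members respectively, and $\sum_a|B_a|$ and $\sum_b|B'_b|$ are at most $C$. By (7), the $\mathbf j$th term of $\theta^I$ lies in
$$\mathcal D_{\mathbf j}=\Big\{C2^{-p|\mathbf j|}\sum_{a,b}\Theta_{ab}B_aB'_b\Big\},$$
where $\Theta$ ranges over the off-diagonal blocks of positive semidefinite matrices whose diagonal entries are at most one.

By Grothendieck's inequality, $\Theta/2$ is a convex combination of rank one sign matrices [see Srebro and Shraibman (2005)]. Since $\min(j_{s_0},v)\ge v/\#\mathcal S$, it follows from (4) that
$$\omega(\mathcal D_{\mathbf j})\le C2^{-p|\mathbf j|}\big(2^{dj_{s_0}}+2^{dv}\big)^{1/2}\le C2^{(d/2-p)|\mathbf j|-cv}.$$

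Define $L$ by $2^{(2p+d)L}=n$, and let $\eta\le1/2$ be a small positive constant. If $|\mathbf j|\le L-\eta v$, include the span of $\mathcal D_{\mathbf j}$ in $\mathcal L$. If $L-\eta v<|\mathbf j|\le L+\eta v$, include $\mathcal D_{\mathbf j}$ as a summand of $\mathcal K$. Discard the other terms. Sum first over $j_{s_0}$ and then over the other entries. This gives $\dim\mathcal L\le C2^{dL}$, $\omega(\mathcal K)\le C2^{(d/2-p)L}$, and a discarded part bounded by $C2^{-pL}$. After adding over the cubes, we have (5) with $\delta=1$.

All retained indices satisfy $|\mathbf j|\le2L$, so the number and sizes of the matrices are polynomial in $n$. All candidate functions lie in $\mathcal G_{\mathbf k}$ with $k_l=k_0+\lceil2L\rceil$. It therefore suffices, at the cost of a constant factor in $b$, to impose the bound in Lemma 1 at the polynomially many nodes of that space. Since (3) is convex and quadratic, its minimization is a semidefinite program.

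## 7. Proof of Theorem 5.

Adjoin to $Z$ an independent uniform variable, and order the pairs lexicographically. The conditions are preserved, with $\nu$ replaced by its product with Lebesgue measure. This measure and the marginal distribution of the response are now nonatomic, and each event $\{Z\le z\}$ is an initial segment.

Choose $J$ with $2^{-J}\asymp n^{-\gamma}$. We need partitions into $2^j$ intervals, $0\le j\le J$, each obtained by splitting every interval of the preceding one in two, such that
$$\nu(I)\le C2^{-j}\quad\text{for each interval } I \text{ at level } j. \tag{13}$$

In case (i), cut at the dyadic quantiles of $\nu$. In case (ii), cut at the empirical dyadic quantiles of the first half of the sample, and use only the second half below. In this case $\nu$ is at most $B$ times the marginal distribution of the response. By the Dvoretzky–Kiefer–Wolfowitz inequality, (13) holds except on an event of probability at most $C\exp(-cn^{1-2\gamma})$. That event is negligible, since $\gamma<1/2$ and $\hat F$ will be truncated to $[0,1]$.

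For an interval $I$ at level $j$, let $\theta_I$ be its conditional probability given $\mathbf X$. By Section 3 in case (i) and Section 6 in case (ii), we can apply (6) with $u=1_I$ and $\delta=C2^{-j}$. This gives
$$E\|\hat\theta_I-\theta_I\|^2\le C2^{-2j}(n2^{-j})^{-2\gamma}.$$

An initial segment is the disjoint union of at most one interval from each level and a subset of one interval at level $J$. By Condition 2 and (13), that subset has conditional probability at most $C2^{-J}$. Let $\hat F$ be the sum of the estimates for the whole intervals, truncated to $[0,1]$. Then
$$\sup_z|\hat F-F|\le\sum_{j=0}^J\Big(\sum_{I\text{ at level }j}(\hat\theta_I-\theta_I)^2\Big)^{1/2}+C2^{-J}.$$
By Minkowski's inequality, the root mean square of the right side, over the sample and $\mathbf x$, is at most
$$Cn^{-\gamma}\sum_{j\ge0}2^{-j(1-2\gamma)/2}+C2^{-J}\le Cn^{-\gamma}.$$
The proof of Theorem 5 is complete.
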